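# Lower Bounds for Exp-concave Leave-Neighborhood-Out Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Koren and Levy showed that for smooth exp-concave losses in $d$ dimensions, predicting each of $n$ examples from all the others incurs total regret $O(d)$. We study how far this extends when each prediction must also ignore the example's neighbors in a graph, as the leave-one-out argument requires for dependent samples. For losses with unit parameters on the unit ball, we prove that every method has regret $\Omega(\bar\vartheta)$, where $\bar\vartheta$ is the Lovász number of the complementary graph. For unconstrained scalar least squares with a known design, this is the exact order on every graph. On random graphs of expected degree about $\Delta\in[\log n,n/2]$, the exact order for exp-concave losses is $\min\{d\sqrt\Delta,\sqrt n\,\Delta^{1/4}\}$, whereas coloring arguments give a factor $\Delta/\log\Delta$ in place of $\sqrt\Delta$. Finally, two features of the leave-one-out rate fail on general graphs. The regret of known-design least squares can grow exponentially with $d$, and it can be $o(n)$ in every fixed dimension while one-dimensional exp-concave losses force regret $\Omega(n)$.

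## 1 Introduction

Koren and Levy [14] proved that regularized Empirical Risk Minimization (ERM) has excess risk $O(d/n)$ for smooth exp-concave losses. Their main step is deterministic. On *any* sample, if each example is evaluated at the solution computed from the other examples, the total loss exceeds that of the best fixed point by $O(d)$. Independence is used only to turn this statement into a risk bound.

This suggests a way to strengthen their theorem. Suppose that dependencies in the sample are described by a graph $H$. The conversion to risk still works, provided that each example is left out together with its neighbors. The same precaution is taken in cross-validation for time series [2]. We therefore ask for the best deterministic guarantee available on $H$, which we call the *leave-neighborhood-out regret*.

The standard approach colors the graph and treats each color class separately. This gives regret $O(d\chi_f)$, where $\chi_f$ is the fractional chromatic number. In the other direction, a clique of size $\omega$ forces regret $\Omega(\omega)$, since its members cannot see one another. These bounds can be far apart: a random graph of density $1/2$ has $\omega\asymp\log n$ and $\chi_f\asymp n/\log n$.

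In this paper we prove lower bounds, valid for every graph and every method, in terms of the Lovász theta function. They are tight in two settings. For scalar least squares with a known design, theta determines the regret on every graph up to a factor of ten. For smooth exp-concave losses on random graphs, we obtain the optimal regret and the optimal excess risk in all dimensions. At density $1/2$ the optimal risk is $\min\{d/\sqrt n,n^{-1/4}\}$, although the largest independent set has only $O(\log n)$ examples.

We then give two examples that limit any further extension. The leave-one-out regret is linear in the dimension, and general exp-concave losses obey the same $O(d)$ bound as the squared loss. Both properties fail once neighborhoods are left out.

On the technical side, the general lower bounds take signs of correlated Gaussians. The matching rule for least squares factors the design over two dual convex bodies. The upper bound for exp-concave losses extends the local-norm analysis of [14] from deleting one example to reweighting the whole sample.

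### 1.1 Related Work

Later analyses of exp-concave ERM weaken the smoothness assumption or give high-probability bounds [9, 17], for independent samples. Deterministic leave-one-out bounds for least squares go back to Forster and Warmuth [6]. Recent work studies minimax leave-one-out regret for the logarithmic loss [5] and for bounded losses [8]. In these works a single example is hidden. Prediction from the part of the input visible in a graph also appears in hat-guessing games [3]. We know of no earlier study of the regret problem considered here.

Learning under a dependency graph is commonly analyzed with Janson's fractional coloring method [13]; see the survey [19], which also covers stability bounds based on forest approximations. Corollary 3 improves polynomially on the rate given by coloring, and shows that the improved rate is optimal. For independent samples, our risk lower bound recovers the rate $\min\{d/n,1/\sqrt n\}$ of Shamir [18].

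We use the theory of the theta function [16, 10]. The factorization in Lemma 8 is the entropy splitting of Csiszár et al. [4]. The graph in Theorem 5 is of Frankl–Rödl type [7], and the obstruction it exhibits is a robust relative of Haemers' rank bound [12]. Our use of Grothendieck's inequality for sparse random graphs follows Guédon and Vershynin [11].

## 2 Setup and Main Results

Let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^d$. A loss $f:\mathcal W\to\mathbb R$ is *admissible* if $e^{-f}$ is concave, $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz. For instance,

$$f(w)=\tfrac18(x\cdot w-y)^2,\qquad \|x\|\le1,\ |y|\le1, \tag{1}$$

is admissible. All our lower bounds for admissible losses use only losses of this form.

Let $H$ be a known undirected graph on $[n]$, with complement $\bar H$. We call $j$ *visible* from $i$ if $j\ne i$ and $ij$ is not an edge of $H$. A *rule* computes each $w_i\in\mathcal W$ as a measurable function of the losses visible from $i$. The minimax regret over admissible losses is

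$$\mathcal R(H,d)=\inf_{\text{rules}}\ \sup_{f_1,\dots,f_n}\Big\{\sum_{i}f_i(w_i)-\min_{w\in\mathcal W}\sum_if_i(w)\Big\}.$$

For the edgeless graph, Theorem 3 of [14] gives $\mathcal R=O(d)$.

In the statistical problem, the losses are random and identically distributed with mean $F$, and each $f_i$ is independent of the collection of losses visible from $i$. Let $\mathcal E(H,d)$ be the minimax value of $\mathbb E[F(\widehat w)]-\min_{\mathcal W}F$, over estimators $\widehat w\in\mathcal W$ that may use the entire sample. Every rule satisfies $\mathbb E f_i(w_i)=\mathbb EF(w_i)$. Taking $\widehat w=\frac1n\sum_iw_i$ and using convexity therefore gives

$$\mathcal E(H,d)\le\mathcal R(H,d)/n. \tag{2}$$

We write $\vartheta(H)$ for the Lovász number, whose definition is recalled in Section 3, and set $\bar\vartheta(H)=\vartheta(\bar H)$. These satisfy $\omega(H)\le\bar\vartheta(H)\le\chi_f(H)$, and $\vartheta(H)\bar\vartheta(H)=n$ for vertex-transitive graphs [16].

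**Theorem 1.** *For every graph $H$ and every $d\ge1$,*

$$\mathcal R(H,d)\ge\frac{\bar\vartheta(H)}{20}\qquad\text{and}\qquad \frac{\mathcal R(H,d)}n\ge\mathcal E(H,d)\ge\frac1{4800}\min\Big\{\frac d{\vartheta(H)},\frac1{\sqrt{\vartheta(H)}}\Big\}.$$

Thus, in the worst case, a sample with dependency graph $H$ is worth $O(\vartheta(H))$ independent examples.

For the upper bound, let $J$ be the all-ones matrix. Define $\tau(H)$ as the minimum operator norm $\|J-A\|$ over symmetric, entrywise nonnegative matrices $A$ supported on visible pairs. Note that $1\le\tau(H)\le n$. For a minimizing $A$, consider the rule

$$w_i=\arg\min_{w\in\mathcal W}\ \sum_jA_{ij}f_j(w)+\frac\mu2\|w\|^2. \tag{3}$$

With $A=J-I$ and $\mu=1$, this is the leave-one-out estimator of [14].

**Theorem 2.** *Let $\tau=\tau(H)$. On admissible losses, the rule in Eq. (3) has regret at most $93d\tau$ when $\mu=\tau$, and at most $93\sqrt{n\tau}$ when $\mu=\sqrt{n\tau}$.*

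Applying this to the independent sets of a fractional coloring, and averaging the predictions, gives the baseline $\mathcal R(H,d)\le93d\chi_f(H)$. Hence Theorem 1 is tight for regret on perfect graphs in any fixed dimension. On pseudorandom graphs it is tight in the dimension as well.

**Corollary 3.** *Let $B$ be the adjacency matrix of $H$. Suppose that $\|B-p(J-I)\|\le L\sqrt\Delta$, where $p\le1/2$, $\Delta=pn\ge1$ and $L\ge1$. Then, up to factors depending only on $L$,*

$$\mathcal R(H,d)\ \asymp\ n\,\mathcal E(H,d)\ \asymp\ \min\big\{d\sqrt\Delta,\ \sqrt n\,\Delta^{1/4}\big\}.$$

When $\log n\le\Delta\le n/2$, the random graph $G(n,p)$ satisfies the hypothesis with an absolute constant $L$, with probability tending to one [15, Theorem 5.2]. Its independence number is $O(n\log\Delta/\Delta)$, so $\chi_f=\Omega(\Delta/\log\Delta)$.

### 2.1 Results for the Squared Loss

We next consider unconstrained least squares with a known design $X\in\mathbb R^{n\times d}$. A rule predicts $\widehat y_i\in\mathbb R$ from $X$ and the labels visible from $i$. Define

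$$\mathcal S(H,d)=\sup_X\ \inf_{\text{rules}}\ \sup_{y\in[-1,1]^n}\Big\{\|\widehat y-y\|^2-\min_{w\in\mathbb R^d}\|Xw-y\|^2\Big\}.$$

**Theorem 4.** *For every graph $H$,*

$$\tfrac25\,\bar\vartheta(H)\le\mathcal S(H,1)\le4\,\bar\vartheta(H).$$

*Moreover, $\mathcal S(H,d)\le4(3\sqrt d/\epsilon)^d\,\bar\vartheta(H)+3\epsilon n$ for all $\epsilon\in(0,1]$. In particular, for fixed $d$, a sequence of graphs has $\mathcal S=o(n)$ if and only if $\bar\vartheta=o(n)$.*

One might now expect the bound of [14] to extend to $O(d\bar\vartheta)$ on every graph. This is false even for least squares, where a factor exponential in $d$ is necessary.

**Theorem 5.** *For every positive multiple $k$ of $16$, there is an explicit graph $H$ on $n=2^k$ vertices such that, with $d=k+1$,*

$$\bar\vartheta(H)\le d\,n^{13/14},\qquad\mathcal S(H,d)\ge\frac n{1000},\qquad\mathcal R(H,d)\ge\frac n{16000\,d}.$$

*In particular, $\mathcal S(H,d)\ge2^{\Omega(d)}\,\mathcal S(H,1)$ as $k\to\infty$.*

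For admissible losses, no factor depending only on $d$ suffices.

**Theorem 6.** *For every $\eta>0$ there are $n$ and a graph $H$ on $n$ vertices with $\bar\vartheta(H)\le\eta n$ and $\mathcal R(H,1)\ge n/5000$.*

By Theorem 4, these graphs have $\mathcal S(H,d)=o(n)$ for every fixed $d$ as $\eta\to0$. The hard losses in Theorem 6 are $\frac18(w/25-y_i)^2$ with $y_i=\pm1$. So the difficulty comes entirely from the constraint $|w|\le1$, which is harmless in the leave-one-out analysis.

## 3 Proofs

We first prove the general lower bounds, then the upper bounds, and finally construct the two examples.

An *orthogonal labeling* of a graph $G$ is a family of unit vectors $u_1,\dots,u_n$ with $u_i\cdot u_j=0$ on every edge of $G$. The *theta body* $\mathrm{TH}(G)$ consists of the vectors $((c\cdot u_i)^2)_{i\le n}$, over all such labelings and all unit vectors $c$. We use the following standard facts.

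**Lemma 7** (Lovász [16]; Grötschel, Lovász and Schrijver [10, Section 9.3]). *The set $\mathrm{TH}(G)$ is compact and convex, and contains a strictly positive vector. Furthermore,*

$$\mathrm{TH}(\bar G)=\{b\ge0:\ a\cdot b\le1\text{ for all }a\in\mathrm{TH}(G)\}, \tag{4}$$

$$\vartheta(G)=\max_{a\in\mathrm{TH}(G)}\sum_ia_i=\min_A\lambda_{\max}(J-A), \tag{5}$$

*where $A$ ranges over symmetric matrices supported on the edges of $G$. Passing to an induced subgraph does not increase $\vartheta$.*

### 3.1 Lower Bounds from Orthogonal Labelings

*Proof of Theorem 1.* For the first bound, take a labeling of $\bar H$ and a unit vector $c$ such that the numbers $x_i=c\cdot u_i$ satisfy $\sum_ix_i^2=\bar\vartheta(H)$. By changing signs of the $u_i$, assume $x_i\ge0$. Let $g$ be a standard Gaussian vector and set $y_i=\operatorname{sign}(u_i\cdot g)$.

Since $u_i$ is orthogonal to every visible $u_j$, the label $y_i$ is a uniform sign independent of the visible labels. Hence every rule has $\mathbb E\|\widehat y-y\|^2\ge n$.

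Now let $w^\circ=\frac2\pi\operatorname{sign}(c\cdot g)\in[-1,1]$. The identity $\mathbb E[y_i\operatorname{sign}(c\cdot g)]=\frac2\pi\arcsin x_i\ge\frac2\pi x_i$ gives

$$\mathbb E\sum_i(x_iw^\circ-y_i)^2\le n-\frac4{\pi^2}\bar\vartheta(H)\le n-\frac25\bar\vartheta(H). \tag{6}$$

Using the losses of Eq. (1) in the first coordinate proves the first bound.

For the second bound, let $N=\vartheta(H)$. By Eq. (4), the constant vector $1/N$ lies in $\mathrm{TH}(\bar H)$. So there is a labeling of $\bar H$ with $c\cdot u_i=1/\sqrt N$ for all $i$. Draw $\sigma\in\{\pm1\}^d$ uniformly, and independent standard Gaussian vectors $g_1,\dots,g_d$. Define

$$Y_s=g_s+\tfrac1{10}\sigma_sc,\qquad z_i=\tfrac1{\sqrt d}\big(\operatorname{sign}(u_i\cdot Y_s)\big)_{s\le d},\qquad f_i(w)=\tfrac18(z_i\cdot w-1)^2.$$

Given $\sigma$, these losses are identically distributed and have the required independence. The coordinates of $\sqrt d\,z_i$ are independent signs with means $m\sigma_s$, where

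$$m=\Pr\Big(|\mathcal N(0,1)|\le\frac1{10\sqrt N}\Big)\in\Big[\frac1{20\sqrt N},\frac1{10}\Big].$$

The risk is therefore given by

$$8F(w)=\Big(1-\frac{m\,\sigma\cdot w}{\sqrt d}\Big)^2+\frac{1-m^2}d\|w\|^2.$$

Let $r=\min\{1,md\}$. At the point $w=r\sigma/\sqrt d$ we have

$$1-8F(w)\ge2mr-m^2r^2-r^2/d\ge0.9\,mr.$$

On the other hand, $\nu_s=\mathbb E[\sigma_s\mid Y_1,\dots,Y_d]$ equals $\tanh(c\cdot Y_s/10)$, so $\mathbb E\nu_s^2\le1.01/100\le1/81$. For any estimator, put $\rho^2=\mathbb E\|\widehat w\|^2\le1$. Then $\mathbb E[\sigma\cdot\widehat w]=\mathbb E[\nu\cdot\widehat w]\le\rho\sqrt d/9$, and so

$$1-8\,\mathbb EF(\widehat w)\le\frac{2m\rho}9-\frac{0.99\rho^2}d\le\min\Big\{\frac{2m}9,\frac{m^2d}{80}\Big\}\le\frac29mr.$$

The excess risk averaged over $\sigma$ is thus at least $mr/12$. Since $mr\ge\frac1{400}\min\{d/N,1/\sqrt N\}$, this and Eq. (2) complete the proof. $\square$

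### 3.2 Average Stability under Reweighting

*Proof of Theorem 2.* Let $f$ be admissible, let $u,w\in\mathcal W$, and put $t=\nabla f(u)\cdot(w-u)$. Concavity of $e^{-f}$ gives $e^{f(u)-f(w)}\le1-t$. Hence $-2\le t<1$, and

$$f(w)-f(u)\ge-\log(1-t)=t+\int_0^t\frac{s\,ds}{1-s}\ge t+\frac{t^2}6. \tag{7}$$

Let $\widehat w$ minimize $\sum_jf_j(w)+\frac\mu2\|w\|^2$ over $\mathcal W$. Write $E=A-J$, $\ \delta_i=w_i-\widehat w$, $\ h_j=\nabla f_j(\widehat w)$ and $\xi_i=\sum_jE_{ij}h_j$. Set

$$M=\mu I+\sum_jh_jh_j^{\mathsf T},\qquad M_i=\mu I+\sum_jA_{ij}h_jh_j^{\mathsf T},\qquad q_j=M^{-1/2}h_j,$$

and write $\|v\|_M^2=v^{\mathsf T}Mv$. Then $\|q_j\|^2\le1/\mu$. Also $\sum_jq_jq_j^{\mathsf T}\preceq I$, so $D:=\sum_j\|q_j\|^2\le\min\{d,n/\mu\}$. For vectors $v_j$ in any Euclidean space, the definition of $\tau$ gives

$$\sum_i\Big\|\sum_jE_{ij}v_j\Big\|^2\le\tau^2\sum_j\|v_j\|^2. \tag{8}$$

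We first show that most vertices see the correct local norm. Let $\mathcal I=\{i:M_i\not\succeq M/2\}$. We have $M^{-1/2}M_iM^{-1/2}=I+\sum_jE_{ij}q_jq_j^{\mathsf T}$, so for $i\in\mathcal I$ the last sum has Frobenius norm greater than $1/2$. By Eq. (8),

$$|\mathcal I|\le4\tau^2\sum_j\|q_j\|^4\le4\tau^2D/\mu.$$

Next, let $\Phi_i$ be the objective in Eq. (3). Optimality of $\widehat w$ implies $\nabla\Phi_i(\widehat w)\cdot\delta_i\ge\xi_i\cdot\delta_i$. Since $A$ is nonnegative, Eq. (7) yields

$$0\ge\Phi_i(w_i)-\Phi_i(\widehat w)\ge\xi_i\cdot\delta_i+\tfrac16\|\delta_i\|_{M_i}^2.$$

For $i\notin\mathcal I$ this gives $\|\delta_i\|_M\le12\|M^{-1/2}\xi_i\|$. Applying Eq. (8) to the $q_j$, we obtain

$$\sum_{i\notin\mathcal I}\|\delta_i\|_M^2\le144\tau^2D.$$

By smoothness, $f_i(w_i)-f_i(\widehat w)\le\|q_i\|\,\|\delta_i\|_M+\|\delta_i\|_M^2/(2\mu)$. For $i\in\mathcal I$ we bound the same difference by $2$. The Cauchy–Schwarz inequality now gives

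$$\sum_i\big(f_i(w_i)-f_i(\widehat w)\big)\le12\tau D+80\tau^2D/\mu.$$

Finally, $\sum_if_i(\widehat w)\le\min_{\mathcal W}\sum_if_i+\mu/2$. For $\mu\ge\tau$ the regret is therefore at most $\mu/2+92\tau\min\{d,n/\mu\}$, which implies both claims. $\square$

*Proof of Corollary 3.* Let $Z=p(J-I)-B$. The matrix $A=(J-I-B)/(1-p)$ satisfies $A-J=Z/(1-p)-I$, so $\tau(H)\le3L\sqrt\Delta$. By Eq. (5),

$$\vartheta(H)\le\lambda_{\max}(J-B/p)=\lambda_{\max}(I+Z/p)\le2Ln/\sqrt\Delta.$$

Now apply Theorems 1 and 2. $\square$

### 3.3 An Optimal Rule for Scalar Least Squares

The main step is to replace the least-squares projection by a matrix that respects the graph and has small trace.

**Lemma 8.** *For every unit vector $x\in\mathbb R^n$ there is a symmetric matrix $A$, vanishing on the edges of $H$, with $xx^{\mathsf T}\preceq A\preceq I$ and $\operatorname{tr}A\le\bar\vartheta(H)$.*

We first deduce the theorem from the lemma. Below, $\operatorname{clip}$ denotes projection onto $[-1,1]$.

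*Proof of Theorem 4.* The lower bound was established by Eq. (6). For the upper bound, normalize the design to a unit vector $x$; for the zero design, predicting zero has no regret. Take $A$ from Lemma 8 and predict

$$\widehat y_i=\operatorname{clip}\Big(\sum_{j\ne i}A_{ij}y_j\Big).$$

This uses only visible labels, and differs from $\operatorname{clip}((Ay)_i)$ by at most $A_{ii}$. The squared loss is $4$-Lipschitz on $[-1,1]$, and clipping cannot increase it. Hence

$$\|\widehat y-y\|^2\le\|(I-A)y\|^2+4\operatorname{tr}A.$$

Since $(I-A)^2\preceq I-A\preceq I-xx^{\mathsf T}$, the first term is at most $\min_w\|xw-y\|^2$. This proves $\mathcal S(H,1)\le4\bar\vartheta(H)$.

For general $d$, replace the columns of $X$ by an orthonormal basis of their span, padded with zero columns. The rows then satisfy $\sum_i\|x_i\|^2\le d$, and the least-squares solution $w=X^{\mathsf T}y$ has $\|w\|^2\le n$.

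Take an $(\epsilon/\sqrt d)$-net of the unit sphere with at most $(3\sqrt d/\epsilon)^d$ points. Group the indices by the net point $c(i)$ nearest to $x_i/\|x_i\|$, assigning zero rows arbitrarily. In each group, run the scalar rule with design $\|x_i\|$. Each group has regret at most $4\bar\vartheta(H)$ against the vector $\tilde y_i=\|x_i\|\,c(i)\cdot w$. Since $\|\tilde y-Xw\|\le\epsilon\sqrt n$ and $\|Xw-y\|\le\sqrt n$, we have

$$\|\tilde y-y\|^2\le\|Xw-y\|^2+3\epsilon n.$$

This gives the stated bound. The final equivalence follows from it and from $\mathcal S(H,d)\ge\mathcal S(H,1)$. $\square$

*Proof of Lemma 8.* By restricting to the support of $x$ and later padding $A$ with zeros, we may assume that all $x_i\ne0$. Let $a$ maximize $\sum_ix_i^2\log a_i$ over $\mathrm{TH}(\bar H)$. First-order optimality gives

$$\sum_ia_i'\,\frac{x_i^2}{a_i}\le\sum_ix_i^2=1\qquad\text{for all }a'\in\mathrm{TH}(\bar H).$$

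By Eq. (4), the vector $(x_i^2/a_i)_i$ lies in $\mathrm{TH}(H)$. After changing signs, we thus have an orthogonal labeling of $H$ and a unit vector $c$ with $\sqrt{a_i}\,(c\cdot u_i)=x_i$.

Let $U$ be the matrix with rows $\sqrt{a_i}\,u_i$, and let $A=UU^{\mathsf T}$. This matrix vanishes on the edges of $H$, and $\operatorname{tr}A=\sum_ia_i\le\bar\vartheta(H)$. Since $Uc=x$, we have $A\succeq Ucc^{\mathsf T}U^{\mathsf T}=xx^{\mathsf T}$.

For every unit vector $v$, the vector $((v\cdot u_i)^2)_i$ lies in $\mathrm{TH}(H)$. Eq. (4) then gives $\|Uv\|^2=\sum_ia_i(v\cdot u_i)^2\le1$, so $A\preceq I$. $\square$

### 3.4 Exponential Dependence on the Dimension

In our first example, all design points visible from a vertex lie in an affine hyperplane that misses the vertex itself.

*Proof of Theorem 5.* The vertices are the points of $\{\pm1\}^k$, and $u$ is visible from $v$ exactly when $u\cdot v=k/2$.

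We begin with the regret. Take the design $x_v=(1,v/\sqrt k)$ and a standard Gaussian vector $(b,\xi)\in\mathbb R^{1+k}$. Set

$$g_v=b+\xi\cdot v/\sqrt k,\qquad y_v=\operatorname{clip}(g_v/10).$$

Fix $v$ and write $s=\xi\cdot v/\sqrt k$. Every visible $u$ is the sum of $v/2$ and a vector orthogonal to $v$. The visible labels are therefore determined by $b+s/2$ and the component of $\xi$ orthogonal to $v$. Given these, $g_v=b+s$ has variance $2-(3/2)^2/(5/4)=1/5$.

Clipping has little effect. Indeed, $|g_v-10y_v|\le g_v^2/40$ and $\mathbb Eg_v^4=12$, so $\mathbb E(g_v-10y_v)^2\le0.01$. By the triangle inequality in $L^2$, every rule satisfies

$$100\,\mathbb E(\widehat y_v-y_v)^2\ge(1/\sqrt5-0.1)^2\ge0.12.$$

For the comparator $(b,\xi)/10$, the same quantity is at most $0.01$. Summing over $v$ gives $\mathcal S(H,d)\ge n/1000$.

For $\mathcal R$, use Eq. (1) with features $x_v/\sqrt2$ and labels $y_v/\sqrt{2k}$. The rescaled design satisfies $X^{\mathsf T}X\succeq\frac n{2k}I$, and the label vector has squared norm at most $\frac n{2k}$. The least-squares solution thus lies in $\mathcal W$, and the lower bound carries over with a factor $1/(16k)$.

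It remains to bound $\bar\vartheta(H)$. Let $\zeta$ be uniform among the sign vectors with exactly $k/4$ negative entries. The random walk matrix of $\bar H$ has the characters of the cube as eigenvectors. The character indexed by a set $T$ of size $\ell$ has eigenvalue $\kappa_\ell=\mathbb E\prod_{j\in T}\zeta_j$. Taking $A$ to be $n$ times this matrix in Eq. (5) gives

$$\bar\vartheta(H)\le n\max\{0,-\min_\ell\kappa_\ell\}.$$

Since $\sum_j\zeta_j=k/2$, we have $\kappa_0=1$, $\kappa_1=1/2$, and

$$\tfrac k2\kappa_\ell=\ell\kappa_{\ell-1}+(k-\ell)\kappa_{\ell+1}.$$

If $\kappa_\ell\ge\kappa_{\ell-1}/4>0$ and $\ell\le k/16$, this recurrence implies $\kappa_{\ell+1}\ge\kappa_\ell/4$. By induction, $\kappa_\ell>0$ for $\ell\le k/16$. Because $k/4$ is even, $\kappa_{k-\ell}=\kappa_\ell$, so positivity also holds for $\ell\ge15k/16$.

For the remaining $\ell$, Parseval's identity $\sum_\ell\binom k\ell\kappa_\ell^2=2^k/\binom k{k/4}$ gives

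$$\kappa_\ell^2\le\frac{2^k}{\binom k{k/4}\binom k{k/16}}\le(k+1)^2\,2^{-k/7}.$$

Here we used $\binom k{pk}\ge2^{kh(p)}/(k+1)$, where $h$ is the binary entropy, and $h(1/4)+h(1/16)>1.148>8/7$. Hence $\bar\vartheta(H)\le d\,n^{13/14}$. $\square$

### 3.5 A Separation in One Dimension

In our second example, a vertex must follow the majority of its visible labels in order to do well on i.i.d. data. A hidden three-coloring of the vertices then makes this majority misleading. Let

$$P=\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix},\qquad\phi=\begin{pmatrix}1/3\\-1\\1\end{pmatrix},\qquad\text{so that}\qquad P\phi=\begin{pmatrix}-1/9\\1/9\\1/3\end{pmatrix}.$$

The matrix $P$ is symmetric and stochastic, with eigenvalues $1$, $2/3$ and $0$. For $D\ge0$, define a distribution on $[3]^{D+1}$ by

$$\pi_D(a_0,\dots,a_D)=\frac13\prod_{j=1}^DP_{a_0a_j}.$$

Our vertices are the strings in $[3]^k$. Put $\gamma=1/360$. Call a tuple of strings $(v_0,\dots,v_D)$ *typical* if, for uniform $s\in[k]$, the law of $(v_0(s),\dots,v_D(s))$ is within total variation distance $\gamma$ of $\pi_D$. A vertex is typical if the tuple consisting of it, followed by all vertices visible from it, is typical.

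**Lemma 9.** *For every $\eta>0$ there are $k$ and a graph $H$ on the $n=3^k$ strings such that $\bar\vartheta(H)\le\eta n$ and at most $\gamma n$ vertices are atypical.*

*Proof of Theorem 6.* Take this graph and the losses $f_v(w)=\frac18(w/25-y_v)^2$, with $y_v=\pm1$. For $w,w^\circ\in[-1,1]$,

$$f_v(w)-f_v(w^\circ)\ge\frac{y_v(w^\circ-w)}{100}-\frac1{5000}.$$

Fix a rule. It suffices to find a label distribution and a comparator $w^\circ$ for which

$$r=\mathbb E\sum_vy_v(w^\circ-w_v)\ge n/25.$$

Let $\alpha_v(t)$ be the mean of $w_v$ when its visible labels are i.i.d. with mean $t$. We consider three distributions. In the first, the labels are i.i.d. with mean $-1/9$, and $w^\circ=-1$. In the second, they are i.i.d. with mean $1/9$, and $w^\circ=1$. The corresponding values of $r$ are

$$r_-=\frac19\sum_v\big(1+\alpha_v(-\tfrac19)\big),\qquad r_+=\frac19\sum_v\big(1-\alpha_v(\tfrac19)\big).$$

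In the third, draw $s\in[k]$ uniformly, then draw independent labels with means $\phi(v(s))$, and take $w^\circ=1$. Call the resulting value $r_0$.

Given $s$, the mean of $y_v(1-w_v)$ is a function, bounded by $2$ in absolute value, of the $s$-th symbols of $v$ and its $D$ visible vertices. If these symbols had law $\pi_D$, then given $v(s)=a$, the visible labels would be i.i.d. with mean $(P\phi)(a)$. Replacing the true law by $\pi_D$ changes the expectation by at most $4\gamma$ at a typical vertex, and by at most $4$ elsewhere. Therefore

$$r_0\ge\sum_v\Big[\tfrac19\big(1-\alpha_v(-\tfrac19)\big)-\tfrac13\big(1-\alpha_v(\tfrac19)\big)+\tfrac13\big(1-\alpha_v(\tfrac13)\big)\Big]-8\gamma n.$$

Since $\alpha_v\le1$, we conclude that

$$r_0+r_-+3r_+\ge(2/9-8\gamma)n=n/5.$$

One of the three values is thus at least $n/25$. $\square$

*Proof of Lemma 9.* Fix $\Delta\ge1$ with $8/\sqrt\Delta\le\eta^2/2$, and let $k\to\infty$. The matrix $Q=P^{\otimes k}$ is symmetric, stochastic and positive semidefinite, so $Q\succeq J/n$. Its entries are at most $(2/3)^k$. For large $k$, make each pair $u\ne v$ visible independently with probability $\Delta Q_{uv}$, and let $V$ be the adjacency matrix of the resulting graph $\bar H$.

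We first count atypical vertices. Fix $D$, and consider tuples of distinct strings $(v_0,\dots,v_D)$ in which $v_1,\dots,v_D$ are visible from $v_0$. The expected number of such tuples that are atypical is at most

$$\sum_{\text{atypical }(v_0,\dots,v_D)}\ \prod_{j=1}^D\Delta Q_{v_0v_j}=n\Delta^D\epsilon_{k,D}.$$

Here $\epsilon_{k,D}$ is the probability that the empirical law of $k$ independent draws from $\pi_D$ is more than $\gamma$ from $\pi_D$. It tends to zero by the law of large numbers. By Markov's inequality, the expected number of vertices that see more than $D_0$ others is at most $n\Delta/D_0$. Since $D_0$ is arbitrary, the expected number of atypical vertices is $o(n)$. With probability tending to one, there are at most $\gamma n$ of them.

We next bound theta. For $\sigma,\sigma'\in\{\pm1\}^n$, the variable $\sigma^{\mathsf T}(V-\mathbb EV)\sigma'$ is a sum of independent centered terms bounded by $2$, with total variance at most $2\Delta n$. By Bernstein's inequality, it exceeds $4n\sqrt\Delta$ with probability at most $e^{-12n/7}$. Since $12/7>\log4$, with probability tending to one this occurs for none of the $4^n$ pairs.

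On that event, Grothendieck's inequality, whose constant is less than $2$, gives

$$\Big|\sum_{u,v}(V-\mathbb EV)_{uv}\,p_u\cdot p_v\Big|\le8n\sqrt\Delta\qquad\text{for all vectors with }\|p_v\|\le1.$$

Take an orthogonal labeling $(e_v)$ of $\bar H$ and a unit vector $c$ attaining $\bar\vartheta(H)$, and put $p_v=(c\cdot e_v)e_v$. Then $\sum_{u,v}V_{uv}\,p_u\cdot p_v=0$, while $\|\sum_vp_v\|\ge c\cdot\sum_vp_v=\bar\vartheta(H)$. Using $Q\succeq J/n$, we get

$$8n\sqrt\Delta\ge\sum_{u,v}(\mathbb EV)_{uv}\,p_u\cdot p_v\ge\Delta\Big(\frac{\bar\vartheta(H)^2}n-\operatorname{tr}Q\Big).$$

Thus $(\bar\vartheta(H)/n)^2\le8/\sqrt\Delta+(2/3)^k\le\eta^2$ for large $k$. Both required properties hold together with positive probability. $\square$

## 4 Conclusions and Open Problems

We have shown that the Lovász number limits every extension of the leave-one-out bound of [14] to neighborhoods in a graph. The limit is attained for known-design scalar least squares on all graphs, and for admissible losses on pseudorandom graphs in all dimensions. In general, no bound of the form $C(d)\,\bar\vartheta(H)$ holds for admissible losses.

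We have not determined $\mathcal R(H,d)$ for every graph. Applying Theorem 2 to the parts of a fractional cover by induced subgraphs improves on both $\tau$ and $\chi_f$. It would be interesting to know whether this is optimal up to factors polynomial in $d$ and $\log n$.

For known-design least squares, Theorem 5 forces an exponential factor in the dimension. It remains open whether $\mathcal S(H,d)\le2^{O(d)}\bar\vartheta(H)$ on every graph.

Finally, our two examples concern regret, and do not restrict estimators that use the entire sample. The risk bound $\min\{d/\vartheta(H),1/\sqrt{\vartheta(H)}\}$ may still be attainable on every graph. By Theorem 6, a proof based on Eq. (2) cannot come from a regret bound of the form $C(d)\,\bar\vartheta(H)$, so it may require tools beyond the stability method of [1, 14].
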